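# The Sharp Mutation Threshold of FedMut: Convergence Without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMut starts each client from a randomly mutated global model, where the mutation is $\alpha$ times as large as the latest global update. Its convergence theorem assumes bounded gradients and places no restriction on $\alpha$. This paper removes the gradient bound for smooth, strongly convex clients under full participation and balanced mutation, and shows that the worst-case behavior changes at $\alpha=1/\sqrt2$. For $\alpha\le1/\sqrt2$, FedMut is stable in mean square for every number of local steps and every constant learning rate at most $1/L$. For every larger $\alpha$, it diverges exponentially on a noiseless instance with a common minimizer and sufficiently many layers and local steps. With the original decaying learning rate and fixed $\alpha<1/\sqrt2$, we prove a last-iterate bound whose only $1/T$ term is the gradient variance divided by the number of clients. The bound extends to every $\alpha$ once the learning rate is suitably shifted. Above the threshold, the original schedule can amplify the initial error exponentially in the condition number.

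## Introduction

Federated Averaging (FedAvg) (McMahan et al. 2017) sends one global model to all clients and averages the results of their local training. FedMut (Hu et al. 2024) gives each client a different starting point. Layer by layer, it adds or subtracts $\alpha$ times the latest global update, with balanced random signs. This improves accuracy in experiments, but training fails when $\alpha$ is too large.

The existing theory does not predict such a failure. Consider $K$ clients with $L$-smooth, $\mu$-strongly convex losses, $E$ local steps per round, and $T$ steps in total. Let $\kappa=L/\mu$, $\gamma=\max\{8\kappa,E\}$ and $\eta_t=2/(\mu(t+\gamma))$. Theorem 1 of Hu et al. bounds the expected loss gap, for every $\alpha$, by

$$
\frac{\kappa}{\gamma+T-1}\Big[\frac{2B_0}{\mu}+\frac{\mu\gamma}{2}D^2\Big],\qquad B_0=\frac{\sigma^2}{K}+6L\Gamma+(16+32\alpha^2)(E-1)^2G^2. \tag{1}
$$

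Here $D$ is the initial distance to the optimum, $\sigma^2$ is the average gradient variance, $\Gamma$ measures heterogeneity, and $G^2$ bounds the second moment of all stochastic gradients.

No strongly convex function on $\mathbb R^d$ admits such a $G$ (Nguyen et al. 2018). For FedMut, the assumption also hides a feedback loop: a large update causes a large mutation, which may cause a still larger update. The question is therefore *which mutation ranges keep this loop stable, however long the clients train.*

We answer it in the setting of (1), where all clients participate and the signs are balanced. Our contributions are as follows:

- We prove a convergence bound without $G$. For fixed $\alpha<1/\sqrt2$ and the same learning rate as in (1), the initial error, client drift and mutation all contribute $O(1/T^2)$. A larger shift $\gamma$ gives this bound for every $\alpha$.
- We show that FedMut is stable for all architectures, all $E$ and all constant learning rates at most $1/L$ if and only if $\alpha\le1/\sqrt2$.
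- For each fixed $\alpha>1/\sqrt2$, we show that the worst-case constant under the original schedule is $e^{\Theta(\kappa)}$. A shift $\gamma$ of order $\alpha\kappa E$ removes it, and this order is necessary in the parameter ranges stated below.

## Preliminaries

### Problem Definition

The goal is to minimize $F=\frac1K\sum_{i=1}^Kf_i$ over $\mathbb R^d$, whose coordinates are divided into $m$ layers. Let $w^n$ be the global model after $n$ rounds. Set $\Delta_n=w^n-w^{n-1}$ and $\Delta_0=0$. In round $n$, client $i$ starts from

$$
w^{n-1}+\alpha S_i^n\Delta_{n-1},\qquad \alpha\ge0,
$$

where $S_i^n$ multiplies each layer by a sign. For each layer and round independently, a list with equally many signs $+1$ and $-1$ is shuffled among the clients. If $K$ is odd, one client is left unmutated.

Each client takes SGD steps with learning rates $\eta_t$, for $t=(n-1)E+1,\dots,nE$, and $w^n$ is the average of the results. We write $H_n$ for the sum of the learning rates in round $n$.

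### Related Work

Earlier work falls into three groups: analyses of FedAvg, methods with modified starting points, and counterexamples in convex optimization.

The proof of (1) follows the bounded-gradient analysis of Li et al. (2020). For FedAvg, Khaled, Mishchenko, and Richtárik (2020) and Koloskova et al. (2020) replace $G$ by heterogeneity at the optimum, using learning rates of order $1/(LE)$. Patel et al. (2025, 2026) obtain finer bounds under second-order heterogeneity. In all of these analyses, the clients start each round from the same point.

Among methods with modified starting points, FedQP (Weng et al. 2024) biases the mutation toward the latest update and is evaluated experimentally. FedInit (Shen, Sun, and Tao 2026) moves each client away from its previous local model. Its guarantees use a small perturbation coefficient together with learning rates of order $1/(LE)$ or smaller. To our knowledge, (1) is the best previous guarantee for FedMut, and no exact threshold was known.

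Our counterexample adapts two known ideas. Many projections through small angles can rotate a vector almost without shortening it (Hundal 2004; Kopecká and Müller 2014; see also Baillon 1978). Nested convex sets can be used to build convex functions with prescribed behavior (Daniilidis, Ley, and Sabourau 2008; Bolte and Pauwels 2020). Our half-circle motion in an extra dimension is the leapfrog motion used by Bezdek and Connelly (2002).

## Our Analysis of FedMut

### Motivation

Suppose that gradients are exact and that $0$ minimizes every $f_i$. Let $\|v_n\|^2$ be the variance of the uploaded models across clients. Local training does not move a model away from $0$, so

$$
\|w^n\|^2+\|v_n\|^2\le\|w^{n-1}\|^2+\alpha^2\|\Delta_{n-1}\|^2 .
$$

We also compare each client with *its own previous upload*. The mutation has mean zero, so in expectation

$$
\|\Delta_n\|^2\le\|v_{n-1}\|^2+\alpha^2\|\Delta_{n-1}\|^2+\text{a difference of consecutive losses}.
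$$

When these inequalities are added and summed over rounds, the variances and losses telescope. The mutation appears twice, which suggests the condition $2\alpha^2\le1$.

Both inequalities are tight at $\alpha^2=1/2$ if the global model hops between orthonormal vectors $e_0,e_1,e_2$ while the clients upload $e_j\pm e_*$, for a further orthonormal vector $e_*$. Our lower bound realizes a growing version of this orbit by gradient descent.

### Convergence Analysis

We retain the first three assumptions of Hu et al. (2024) and drop the fourth.

**Assumption 1.** Every $f_i$ is $L$-smooth.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.** Given the past, the stochastic gradients are unbiased and independent across clients. The variance at client $i$ is at most $\sigma_i^2$.

Let $w^\star$ minimize $F$, and define

$$
D=\|w^0-w^\star\|,\qquad \sigma^2=\frac1K\sum_i\sigma_i^2,\qquad \zeta^2=\frac1K\sum_i\|\nabla f_i(w^\star)\|^2 .
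$$

The quantity $\zeta$ is always finite. Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 1.** *(Convergence) Let Assumptions 1–3 hold. Let $\gamma\ge\max\{8\kappa,E\}$, $\eta_t=\frac{2}{\mu(t+\gamma)}$, $T=nE$ and $B=(1+\alpha^2/K)\sigma^2+E\zeta^2$. Then*

$$
\mathbb E\|w^n-w^\star\|^2\le C\left[\frac{\sigma^2}{\mu^2K(T+\gamma)}+\Lambda\left(\frac{\gamma^2D^2}{(T+\gamma)^2}+\min\Big\{1,\frac{\kappa E}{T+\gamma}\Big\}\frac{B}{\mu^2(T+\gamma)}\right)\right], \tag{2}
$$

*and $\mathbb EF(w^n)-F(w^\star)$ is at most $L/2$ times the right side. One may take*

- *(a) $\Lambda=\min\{(1-2\alpha^2)^{-1},\kappa\}$ if $\alpha\le1/\sqrt2$, where $1/0=\infty$;*
- *(b) $\Lambda=1$ if $\gamma\ge64(1+\alpha)\kappa E$;*
- *(c) $\Lambda=(2+\alpha)^{C(1+\alpha)\kappa}$ in all cases.*

For fixed $\alpha<1/\sqrt2$, compare (2) with (1) at the same learning rate. The factor $\gamma/(T+\gamma)$ on the initial error is squared. The terms $6L\Gamma$ and $(E-1)^2G^2$ are replaced by a multiple of $\sigma^2+E\zeta^2$, which carries a further factor tending to zero like $\kappa E/T$. Thus the entire $1/T$ term is divided by $K$.

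**Theorem 2.** *(Stability) Let Assumptions 1–3 hold. Let $\alpha\le1/\sqrt2$ and $\eta_t=\eta\in(0,1/L]$, with $E$ arbitrary. Then $\sup_n\mathbb E\|w^n-w^\star\|^2<\infty$, and this error tends to zero geometrically if $\sigma=\zeta=0$. If $\alpha<1/\sqrt2$ and $\mu'=\min\{\mu,1/(2\eta E)\}$, then*

$$
\mathbb E\|w^n-w^\star\|^2\le\frac{216}{1-2\alpha^2}\Big[(1-\mu'\eta)^{nE}D^2+\frac{\eta(\sigma^2+E\zeta^2)}{\mu'}\Big].
$$

### Divergence Analysis

**Theorem 3.** *(Sharpness) For every $\alpha>1/\sqrt2$ there is $c=c(\alpha)\in(0,1)$ with the following property. Let $K$ be even, $m\ge c^{-1}\log K$ and $L\ge2\mu>0$. There is an instance satisfying Assumptions 1–3, with $m$ layers of $11$ parameters each, $\sigma=\zeta=0$ and $D>0$, such that*

$$
\mathbb E\|w^n-w^\star\|^2\ge e^{cn}D^2/16
$$

*whenever $0<\eta_t\le1/L$ and $1/(cL)\le H_k\le c/\mu$ for all $k\le n$.*

With $\eta_t=1/L$, $E=\lceil1/c\rceil$ and $\kappa\ge E/c$, the hypotheses hold for all $n$. Hence the threshold in Theorem 2 is exact.

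For the schedule of Theorem 1,

$$
\frac{2E}{\mu(kE+\gamma)}\le H_k\le\frac{2E}{\mu\gamma}.
$$

Theorem 3 therefore applies for $n\le c\kappa$ whenever $2E/c\le\gamma\le c\kappa E$. This includes the original choice $\gamma=\max\{8\kappa,E\}$ when $8/c\le E\le4c\kappa$. Together with Theorem 1(c), it shows that for fixed $\alpha>1/\sqrt2$ the best $\Lambda$ for the original schedule is $e^{\Theta(\kappa)}$ as $\kappa\to\infty$.

The next result shows that the factor $\alpha$ in Theorem 1(b) is also needed.

**Proposition 4.** *(Large mutation range) Let $\alpha\ge32$, $\kappa\ge12$, and let $K$ be even. Give every client exact gradients of $\frac\mu2w^2+\frac{L-\mu}2\max\{w,0\}^2$ on $\mathbb R$, and let $w^0=D>0$. If $0<\eta_t\le1/L$ and $32/(\alpha L)\le H_k\le1/(12\mu)$ for all $k\le n$, where $n\ge1$, then $|w^n|\ge(2^{n+3}/\alpha-1)D$.*

For the schedule of Theorem 1, this applies when $24E\le\gamma\le\alpha\kappa E/32$ and $n\le\alpha\kappa/32$. In particular, take $E=1$, $\gamma=8\kappa$ and $\alpha\ge256$. Since $\sigma=\Gamma=0$, the bound (1) is at most $LD^2/2$ for every $G$, while the true gap at $n=\lfloor\alpha\kappa/32\rfloor$ is exponentially larger. So (1) cannot be rescued by requiring bounded gradients only along the trajectory.

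All proofs are given in the Appendix.

## Discussion

**Other Mutation Rules.** Theorems 1 and 2 use only three properties of the mutations. They sum to zero, they have conditional mean zero, and their average squared norm is at most $\alpha^2\|\Delta_{n-1}\|^2$.

**Limitations.** Like (1), our results do not cover client sampling or the dynamic preference variant of FedMut. The threshold is a worst case over losses and architectures, so it does not conflict with the successful experiments of Hu et al. at $\alpha=4$. We do not determine the threshold for a fixed small number of layers, or whether the factor $\kappa$ at $\alpha=1/\sqrt2$ is necessary.

## Conclusion

For smooth, strongly convex clients under full participation and balanced mutation, FedMut converges without bounded gradients. The largest mutation range that is stable regardless of the amount of local training is exactly $1/\sqrt2$. Larger ranges enjoy the same convergence bound after a shift of order $\alpha\kappa E$ in the learning rate.

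## Appendix

### Notation for the Upper Bounds

Normalize $w^\star=0$ and $F(0)=0$. We use the standard product space $(\mathbb R^d)^K$ with inner product $\frac1K\sum_i\langle a_i,b_i\rangle$, and identify $w$ with $(w,\dots,w)$. Let $P$ be the averaging projection and $Q=I-P$.

The function $f(z)=\frac1K\sum_if_i(z_i)$ is $L$-smooth and $\mu$-strongly convex on this space. Its gradient $g^\star=\nabla f(0)$ satisfies $Pg^\star=0$ and $\|g^\star\|=\zeta$. Local training is SGD on $f$, with martingale noise $\xi_t$ satisfying $\mathbb E\|\xi_t\|^2\le\sigma^2$ and $\mathbb E\|P\xi_t\|^2\le\sigma^2/K$.

Round $n$ starts from $y_n=w^{n-1}+u_n$, where

$$
Pu_n=0,\qquad \mathbb E[u_n\mid\text{earlier rounds}]=0,\qquad \|u_n\|\le\alpha\|\Delta_{n-1}\|. \tag{3}
$$

It ends at $z_n=w^n+v_n$, with $Pv_n=0$. Let $\bar z_n$ be the endpoint obtained from $y_n$ with exact gradients, and let $e_n=z_n-\bar z_n$.

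Fix $\mu'\in(0,\mu]$ with $\mu'\eta_t<1$ for all $t$. Choose $W_0>0$ and set $W_t=W_{t-1}/(1-\mu'\eta_t)$. With sums over the steps of round $n$, define

$$
A_n=W_{nE},\qquad a_n=\sum_tW_t\eta_t,\qquad N_n=\sigma^2\sum_tW_t\eta_t^2 .
$$

Lemmas 1 and 2 assume that

$$
\eta_t\le1/L,\qquad \eta_s\le2\eta_t\ \text{ for } s,t \text{ in the same round},\qquad A_n\le5A_{n-1},\qquad a_{n+1}\le2a_n. \tag{4}
$$

### Rounds of Arbitrary Length

**Lemma 1.** *Condition on everything up to the choice of $y_n$. Then $A_n\mathbb E\|e_n\|^2\le N_n$, and every fixed point $x$ of the product space satisfies*

$$
A_n\mathbb E\|z_n-x\|^2+2a_n\big(f(\bar z_n)-f(x)\big)\le A_{n-1}\|y_n-x\|^2+3N_n .
$$

*Proof.* Renumber the steps of the round as $1,\dots,E$. Let $p_t$ and $\bar p_t$ be the stochastic and exact iterates, both starting at $y_n$. Put $b_t=W_t\eta_t$, $B_t=\sum_{s\le t}b_s$ and $M_t=\sigma^2\sum_{s\le t}b_s\eta_s$.

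With $g=\nabla f(p_{t-1})$, strong convexity and smoothness give, conditionally on $p_{t-1}$,

$$
\begin{aligned}
\mathbb E\|p_t-x\|^2&\le(1-\mu'\eta_t)\|p_{t-1}-x\|^2-2\eta_t\big(f(p_{t-1})-f(x)\big)+\eta_t^2(\|g\|^2+\sigma^2),\\
\mathbb Ef(p_t)&\le f(p_{t-1})-\tfrac{\eta_t}{2}\|g\|^2+\tfrac{\eta_t}2\sigma^2 .
\end{aligned}
$$

Combine these, multiply by $W_t$, and sum:

$$
A_n\mathbb E\|z_n-x\|^2+2\sum_tb_t\big(\mathbb Ef(p_t)-f(x)\big)\le A_{n-1}\|y_n-x\|^2+2N_n. \tag{5}
$$

The map $I-\eta_t\nabla f$ is $(1-\mu'\eta_t)$-Lipschitz and the noise is centered. By induction,

$$
W_t\mathbb E\|p_t-\bar p_t\|^2\le M_t,\qquad W_t\|\mathbb Ep_t-\bar p_t\|^2\le M_{t-1}\le2\sigma^2\eta_tB_{t-1}.
$$

The first inequality at $t=E$ is the bound on $e_n$.

Let $\bar g_t=\nabla f(\bar p_t)$. Cocoercivity and $\eta_t\le1/L$ give $\langle\bar g_t,\bar g_{t-1}\rangle\ge\|\bar g_t\|^2$. Convexity then gives $f(\bar p_{t-1})-f(\bar p_t)\ge\eta_t\|\bar g_t\|^2$, so summation by parts yields

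$$
\sum_tb_t\big(f(\bar p_t)-f(\bar z_n)\big)\ge\sum_tB_{t-1}\eta_t\|\bar g_t\|^2 .
$$

By convexity and Young's inequality,

$$
b_t\big(\mathbb Ef(p_t)-f(\bar p_t)\big)\ge-b_t\|\bar g_t\|\sqrt{2\sigma^2\eta_tB_{t-1}/W_t}\ge-B_{t-1}\eta_t\|\bar g_t\|^2-\tfrac12\sigma^2W_t\eta_t^2 .
$$

Thus $\sum_tb_t\mathbb Ef(p_t)\ge a_nf(\bar z_n)-N_n/2$. Substitute this in (5). ∎

The next lemma uses an earlier iterate as the comparison point, a device familiar from last-iterate analyses of SGD (Shamir and Zhang 2013).

**Lemma 2.** *Let $0<\varepsilon\le1/6$ and $\rho=\max\{1,2\alpha^2/(1-3\varepsilon)\}$. Then*

$$
A_n\mathbb E\big(\|w^n\|^2+\|\Delta_n\|^2\big)\le\frac{18}{\varepsilon}\Big[\rho^nA_0D^2+\sum_{k=1}^n\rho^{n-k}\Big(N_k+\frac{a_k^2\zeta^2}{A_k}\Big)\Big].
$$

*Proof.* Set $z_0=e_0=w^0$ and $\bar z_0=v_0=0$. Let $X_n,V_n,R_n,Z_n$ be $A_n$ times the expected squared norms of $w^n,v_n,\Delta_n,e_n$, respectively. Let $\phi_n=\mathbb Ef(\bar z_n)$. Then $Z_0=A_0D^2$, $\phi_0=0$, and $Z_n\le N_n$ for $n\ge1$.

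Lemma 1 with $x=0$, together with (3), gives

$$
X_n+V_n+2a_n\phi_n\le X_{n-1}+\alpha^2R_{n-1}+3N_n. \tag{6}
$$

Next take $x=\bar z_{n-1}$. We have $y_n-x=u_n-v_{n-1}+e_{n-1}$, and $u_n$ is conditionally centered. Also $P(z_n-x)=\Delta_n+Pe_{n-1}$. Therefore

$$
\begin{aligned}
\mathbb E\|y_n-x\|^2&\le\alpha^2\mathbb E\|\Delta_{n-1}\|^2+(1+\varepsilon)\mathbb E\|v_{n-1}\|^2+\tfrac2\varepsilon\mathbb E\|e_{n-1}\|^2,\\
\|z_n-x\|^2&\ge(1-\varepsilon)\|\Delta_n\|^2-\tfrac1\varepsilon\|e_{n-1}\|^2 .
\end{aligned}
$$

Since $A_n\le5A_{n-1}$, Lemma 1 gives

$$
(1-\varepsilon)R_n+2a_n(\phi_n-\phi_{n-1})\le\alpha^2R_{n-1}+(1+\varepsilon)V_{n-1}+3N_n+\tfrac7\varepsilon Z_{n-1}. \tag{7}
$$

Write $\phi_n=\phi_n^+-\phi_n^-$ for the positive and negative parts. Convexity gives $\phi_n\ge\mathbb E\langle g^\star,v_n-e_n\rangle$, so

$$
4a_n\phi_n^-\le\frac{4a_n\zeta}{\sqrt{A_n}}\big(\sqrt{V_n}+\sqrt{Z_n}\big)\le\varepsilon V_n+\varepsilon Z_n+\frac{8a_n^2\zeta^2}{\varepsilon A_n}. \tag{8}
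$$

Put $\theta=1-2\varepsilon$ and

$$
\Phi_n=X_n+(1-\varepsilon)V_n+(1-3\varepsilon)R_n+2(1+\theta)a_n\phi_n^+,\qquad \Phi_0=A_0D^2 .
$$

Add $\theta$ times (7) to (6), and apply (8). We have $\theta(1+\varepsilon)\le1-\varepsilon$ and $\theta(1-\varepsilon)\ge1-3\varepsilon$. For $n\ge2$, (4) gives $\theta a_n\le(1+\theta)a_{n-1}$. Hence

$$
\Phi_n\le\rho\,\Phi_{n-1}+7N_n+\frac7\varepsilon Z_{n-1}+\frac{8a_n^2\zeta^2}{\varepsilon A_n}.
$$

Iterate this inequality and use $\Phi_n\ge(X_n+R_n)/2$. ∎

### Proof of Theorem 2

Take $W_0=1$ and $\mu'$ as in the theorem. Then $q=(1-\mu'\eta)^E\ge1/2$ and $A_n=q^{-n}$, so (4) holds. Moreover,

$$
N_k+a_k^2\zeta^2/A_k\le A_k\eta^2E(\sigma^2+E\zeta^2).
$$

Whenever $\rho q<1$, Lemma 2 gives

$$
\mathbb E\|w^n\|^2\le\frac{18}\varepsilon\Big[(\rho q)^nD^2+\frac{\eta^2E(\sigma^2+E\zeta^2)}{1-\rho q}\Big].
$$

If $\alpha<1/\sqrt2$, choose $\varepsilon=(1-2\alpha^2)/6$. Then $\rho=1$, and $1-q\ge\mu'\eta E/2$ gives the stated bound. If $\alpha=1/\sqrt2$, choose $\varepsilon=(1-q)/6$. Then $\rho q=2q/(1+q)<1$. ∎

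### Proof of Theorem 1

Let $s_n=nE+\gamma$, so that $s_n\le2s_{n-1}$. Put $M=64(1+\alpha)$, and let $n_0\ge0$ be the least integer with $s_{n_0}\ge M\kappa E$. Then $n_0\le M\kappa$. If $n_0\ge1$, then also $s_{n_0}\le(M+1)\kappa E$.

**Step 1 (Early rounds).** Take $\mu'=\mu$ and $W_t=(t+\gamma)(t+\gamma-1)$, so that $W_t\eta_t=2(t+\gamma-1)/\mu$. The conditions (4) follow from $\gamma\ge\max\{8\kappa,E\}$. Also $N_k\le4E\sigma^2/\mu^2$ and $a_k^2/A_k\le4E^2/\mu^2$. Lemma 2 gives

$$
\mathbb E\big(\|w^n\|^2+\|\Delta_n\|^2\big)\le\frac{C\rho^n}{\varepsilon}\Big[\frac{\gamma^2D^2}{s_n^2}+\frac{B}{\mu^2s_n}\Big]. \tag{9}
$$

**Step 2 (Late rounds).** Here we extend the averaged-iterate argument of Stich (2019) and Khaled, Mishchenko, and Richtárik (2020) to mutated starting points. For $k>n_0$, the numbers $\tau_k=LH_k$ decrease and satisfy $\tau_k\le1/(32(1+\alpha))$.

Consider a step from $p$ to $p^+$ at time $t$, and let $d_t=\nabla f(p)-g^\star$. Strong convexity and cocoercivity give

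$$
\langle p,d_t\rangle\ge\tfrac34\mu\|Pp\|^2+\tfrac1{4L}\|d_t\|^2 .
$$

Furthermore, $\langle Pp,d_t\rangle=\langle p,d_t\rangle-\langle Qp,Qd_t\rangle$ and $2\langle Qp,Qd_t\rangle\le4L\|Qp\|^2+\|Qd_t\|^2/(4L)$. Since $\eta_t\le1/(4L)$, expanding the square gives

$$
\mathbb E\|Pp^+\|^2\le\big(1-\tfrac32\mu\eta_t\big)\mathbb E\|Pp\|^2-\frac{\eta_t}{4L}\mathbb E\|d_t\|^2+4L\eta_t\mathbb E\|Qp\|^2+\frac{\eta_t^2\sigma^2}K. \tag{10}
$$

With sums over round $k$, put $Y_k=\sum_t\eta_t\mathbb E\|d_t\|^2/L$ and $\nu_k=\sigma^2\sum_t\eta_t^2$. Cauchy–Schwarz and orthogonality of the noise give, throughout this round,

$$
\mathbb E\|Qp\|^2\le4\big(\alpha^2\mathbb E\|\Delta_{k-1}\|^2+\tau_kY_k+H_k^2\zeta^2+\nu_k\big),\qquad \mathbb E\|\Delta_k\|^2\le2\tau_kY_k+\frac{2\nu_k}K. \tag{11}
$$

Let $U_t=(t+\gamma)(t+\gamma-1)(t+\gamma-2)$. Then $U_{t-1}/U_t=1-\frac32\mu\eta_t$, and $U_{kE}\le2U_{(k-1)E}$ for $k>n_0$. Define

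$$
\Psi_k=U_{kE}\big(\mathbb E\|w^k\|^2+32\alpha^2\tau_{k+1}\mathbb E\|\Delta_k\|^2\big).
$$

Multiply (10) by $U_t$, sum over round $k$, and apply (11). This gives

$$
\frac{\Psi_k-\Psi_{k-1}}{U_{kE}}\le\Big((16+64\alpha^2)\tau_k^2-\frac18\Big)Y_k+16\tau_k(H_k^2\zeta^2+\nu_k)+(1+64\alpha^2\tau_k)\frac{\nu_k}K .
$$

The coefficient of $Y_k$ is negative. Since $H_k\le4E/(\mu s_k)$ and $\nu_k\le16E\sigma^2/(\mu s_k)^2$,

$$
\Psi_k-\Psi_{k-1}\le\frac{CE}{\mu^2}\Big(\frac{\sigma^2s_k}{K}+\kappa EB\Big).
$$

Sum over $n_0<k\le n$. Using $s_n^3/2\le U_{nE}\le s_n^3$ and $32\alpha^2\tau_{n_0+1}\le\alpha$, we obtain

$$
\mathbb E\|w^n\|^2\le C\Big[\frac{s_{n_0}^3}{s_n^3}\,\mathbb E\big(\|w^{n_0}\|^2+\alpha\|\Delta_{n_0}\|^2\big)+\frac{\sigma^2}{\mu^2Ks_n}+\frac{\kappa EB}{\mu^2s_n^2}\Big]\qquad(n\ge n_0). \tag{12}
$$

**Step 3 (Combination).** In case (b), $n_0=0$, and (12) proves the claim.

Suppose that $n_0\ge1$. For $n\le n_0$, use (9) and $\min\{1,\kappa E/s_n\}\ge1/(M+1)$. For $n>n_0$, insert (9) at $n_0$ into (12). In both cases, (2) holds with

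$$
\Lambda=(1+\alpha)^2\rho^{M\kappa}/\varepsilon .
$$

For (a), we have $M\le110$. The choice $\varepsilon=(1-2\alpha^2)/6$, when positive, gives $\rho=1$. The choice $\varepsilon=1/(400\kappa)$ gives $\rho^{M\kappa}\le3$. For (c), choose $\varepsilon=1/6$. The loss bound follows from smoothness. ∎

### Realizing Projections by Gradient Descent

From here on, norms are Euclidean and auxiliary symbols are defined afresh.

**Lemma 3.** *Let $\mathcal K_1\supseteq\dots\supseteq\mathcal K_J$ be closed convex cones with projections $P_j$, and let $\Pi=P_J\circ\dots\circ P_1$. For each $\varepsilon>0$ there are a convex, $1$-smooth function $g$, minimized at $0$ and with positively homogeneous gradient, and a number $\tau_0=\tau_0(J,\varepsilon)$, with the following property. Gradient descent on $g$ from any $y$, with learning rates in $(0,1]$ whose sum is at least $\tau_0$, ends within $\varepsilon\|y\|$ of $\Pi(y)$.*

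*Proof.* Fix $\ell\ge1$ and $0<\omega\le1/2$. Let

$$
g(w)=\frac12\sum_j\omega^j\operatorname{dist}(w,\mathcal K_j)^2,\qquad \nabla g(w)=\sum_j\omega^j(w-P_jw),\qquad \tau_0=\sum_j(\ell+1)\omega^{-j}.
$$

This function is convex and $1$-smooth, so all gradient steps are nonexpansive. Put $p_0=y$ and $p_j=P_jp_{j-1}$. Then $\|p_j\|\le\|y\|$.

Divide the steps into consecutive phases. Phase $j$ ends as soon as its learning rates sum to at least $\ell\omega^{-j}$, so their sum is at most $(\ell+1)\omega^{-j}$. During this phase, compare gradient descent with the sequence that starts at $p_{j-1}$ and follows $w\mapsto w-\eta\omega^j(w-p_j)$.

The comparison sequence stays on the segment $[p_{j-1},p_j]$ and ends within $e^{-\ell}\|y\|$ of $p_j$. On this segment, $P_jw=p_j$, and $P_iw=w$ for $i<j$. The terms with $i>j$ contribute at most $2\omega^{j+1}\|y\|$ to the norm of the gradient. By nonexpansiveness, each phase therefore adds at most $(e^{-\ell}+2\omega(\ell+1))\|y\|$ to the error.

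The point $p_J$ minimizes $g$, so steps after phase $J$ cannot increase the error. Choose $\ell$ large and then $\omega$ small. ∎

### The Growing Orbit

Fix $\alpha>1/\sqrt2$. For $\lambda>1$, define $b$ and $\beta>0$ by

$$
b=\frac{\lambda(1+\lambda^2)}{1+\lambda},\qquad 1+\beta^2(1+\lambda^{-2})=2b^2 .
$$

Then $\lambda<b<\lambda^2$, and $\beta\to1/\sqrt2$ as $\lambda\downarrow1$. Fix $\lambda$ so that $\beta<\min\{\alpha,1\}$. This is the only place where $\alpha>1/\sqrt2$ is needed. Put

$$
\lambda_1=\frac{1+\lambda}2,\qquad d_0=\min\Big\{\frac{\lambda-1}2,\ \frac{\lambda(\lambda^2-b)}{\sqrt{1+\lambda^2}}\Big\}<1 .
$$

A model is a matrix in $\mathbb R^m\otimes\mathbb R^{11}$, with one row per layer. Name the standard basis of $\mathbb R^{11}$

$$
e_0,e_1,e_2,\quad e_0',e_1',e_2',\quad e_*,\quad h_1,h_2,h_3,h_4,
$$

and read the indices of $e_j,e_j'$ modulo $3$. Let $\mathbf 1=m^{-1/2}(1,\dots,1)$, and identify $e\in\mathbb R^{11}$ with $\mathbf 1\otimes e$. Define

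$$
y_j=e_j+\beta(e_j'+e_{j-1}'/\lambda),\qquad \hat y=y_0-e_0+e_*,\qquad p_j=b(e_j+e_*),\qquad z_j=e_j+\lambda e_* .
$$

The vectors $y_j,\hat y,p_j$ all have squared norm $2b^2<3$.

**Lemma 4.** *Let $0<\varepsilon\le d_0$ and $m\ge2$. There are nested closed convex cones, whose number depends only on $\alpha$ and $\varepsilon$, such that their composite projection $\Pi$ has the following property. Let*

$$
y=e_j+\delta e_*+\alpha\,\xi\otimes(e_j-\varrho e_{j-1}+a),
$$

*where $\delta\in\mathbb R$, $\varrho\ge0$, $\xi\perp\mathbf 1$ is a unit vector, and $a\perp e_0,e_1,e_2$. If*

$$
\sqrt{\delta^2+\beta^2(\varrho-1/\lambda)^2}+\|y'-y\|+\varepsilon\le d_0,
$$

*then $\Pi(y')=rz_{j+1}$ for some $r$ with $(1+\lambda^2)(r-\lambda)^2\le d_0^2$. The same conclusion holds for $y'=y_0$ and $j=0$.*

*Proof.* We list cones in three stages and replace each cone by its intersection with all earlier ones. If the projection of a point onto a listed cone already lies in all earlier cones, this replacement does not change that projection. We check this condition for every projection that we compute.

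**Stage 1 (Convert the mutation).** For a basis vector $e$, let $w^\perp[e]$ be the component of column $e$ of $w$ orthogonal to $\mathbf 1$. The first cone is the subspace on which $w^\perp[e]=0$ for all $e\notin\{e_0,e_1,e_2\}$. Projection onto it removes $a$ from $y$.

Choose angles $\pi/2=\theta_0>\theta_1>\dots>\theta_I=0$ with

$$
\prod_i\cos(\theta_{i-1}-\theta_i)=\beta/\alpha .
$$

Such angles exist by continuity. The product tends to $1$ for finer and finer equal spacing, and to $0$ as $\theta_1\downarrow0$.

For $l=0,1,2$ in turn, and for $i=1,\dots,I$, list the cone on which the pair $(w^\perp[e_l],\langle w,e_l'\rangle)$ makes an angle at most $\theta_i$ with the positive axis of its second component. Starting from a pair $(x,0)$, each projection turns the pair by $\theta_{i-1}-\theta_i$ and multiplies its length by the cosine of that angle. The result is $(0,(\beta/\alpha)\|x\|)$. No other coordinate changes, so the earlier constraints remain satisfied.

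The composite map $\Pi_1$ of this stage therefore satisfies

$$
\Pi_1(y)=e_j+\delta e_*+\beta(e_j'+\varrho e_{j-1}'),\qquad \Pi_1(y_0)=y_0 .
$$

In particular, $\|\Pi_1(y)-y_j\|^2=\delta^2+\beta^2(\varrho-1/\lambda)^2$. The intersection of the cones so far consists of the matrices with identical rows and nonnegative $e_l'$ coordinates.

**Stage 2 (Move each $y_j$ to $p_{j+1}$).** We perform four moves $q_k\to q_k'$ in the order shown below. Since $\|q_k\|=\|q_k'\|$, the point $q_k'$ is the mirror image of $q_k$ in the hyperplane normal to $\nu_k=q_k'-q_k$. The table lists the inner products of $\nu_k$ with $e_*$ and with every point occupied after move $k$ or later.

| $k$ | Move | $y_1$ | $y_2$ | $\hat y$ | each $p_j$ | $e_*$ |
|---|---|---|---|---|---|---|
| 1 | $y_0\to\hat y$ | $0$ | $0$ | $1$ | $\ge0$ | $1$ |
| 2 | $y_1\to p_2$ | – | $b-\beta^2/\lambda$ | $b-\beta^2/\lambda$ | $\ge b^2-b$ | $b$ |
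| 3 | $y_2\to p_0$ | – | – | $b-\beta^2/\lambda$ | $\ge b^2-b$ | $b$ |
| 4 | $\hat y\to p_1$ | – | – | – | $\ge b^2-b$ | $b-1$ |

All entries are nonnegative.

Fix an integer $I'\ge2$. For move $k$ and $i=1,\dots,I'$, list the cone on which the planar vector

$$
\big(\langle w,\nu_k\rangle/\|\nu_k\|,\ \langle w,h_k\rangle\big)
$$

is zero or has polar angle in $[0,\pi(1-i/I')]$. The last of these cones is $\{\langle w,\nu_k\rangle\ge0,\ \langle w,h_k\rangle=0\}$. By the table, the two occupied points other than $q_k$ lie in it and in all earlier cones, so they are fixed.

The planar vector of $q_k$ starts at angle $\pi$. The projections turn it to angle $0$ and multiply its length by $\cos^{I'}(\pi/I')$. Every intermediate point lies in $[q_k,q_k']+\mathbb Rh_k$. Such a point has identical rows and nonnegative $e_l'$ coordinates. For $k'<k$, its $h_{k'}$ coordinate is zero, and the table shows that its inner product with $\nu_{k'}$ is nonnegative. It therefore lies in all earlier cones.

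For large $I'$, move $k$ thus sends $q_k$ to within $\varepsilon/4$ of $q_k'$. Each move is nonexpansive, so the composite map $\Pi_2$ of this stage satisfies $\|\Pi_2(y_j)-p_{j+1}\|\le\varepsilon$.

**Stage 3 (Remove the error in direction).** The last cone is generated by $z_0,z_1,z_2$. It lies in all earlier cones because $z_j=p_j/b+(\lambda-1)e_*$.

The projection of $p_j$ onto the line through $z_j$ is $\lambda z_j$, and

$$
\langle p_j-\lambda z_j,z_i\rangle=-\lambda(\lambda^2-b)\qquad(i\ne j).
$$

Suppose that $\|w-p_j\|\le d_0$, and let $rz_j$ be the projection of $w$ onto this line. Then $(1+\lambda^2)(r-\lambda)^2\le d_0^2$, so $r>0$. The choice of $d_0$ also gives $\langle w-rz_j,z_i\rangle\le0$ for all $i$. Hence $rz_j$ is the projection of $w$ onto the cone.

Finally, nonexpansiveness and the hypothesis give $\|\Pi_2\Pi_1(y')-p_{j+1}\|\le d_0$. Stage 3 completes the proof. ∎

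### Proof of Theorem 3

**Step 1 (The instance).** Let $M=6(1+2\alpha)$. Choose $\varepsilon>0$, depending only on $\alpha$, such that

$$
M\varepsilon\le\tfrac12,\qquad \big((1+2\alpha)M+8\alpha+1\big)\varepsilon\le d_0(1-1/\lambda_1).
$$

Take $\Pi$ from Lemma 4, and take $g$ and $\tau_0$ from Lemma 3. Let $R$ negate column $e_*$. Half of the clients receive $f_+$ and the other half receive $f_-$, where

$$
f_+(w)=\tfrac\mu2\|w\|^2+(L-\mu)g(w),\qquad f_-(w)=f_+(Rw).
$$

Both functions satisfy Assumptions 1 and 2 and are minimized at $0$. Gradients are exact, and $w^0=y_0$, so $0<D\le2$.

A gradient step satisfies

$$
w-\eta\nabla f_+(w)=(1-\mu\eta)\big(w-\tilde\eta\nabla g(w)\big),\qquad \tilde\eta=\frac{\eta(L-\mu)}{1-\mu\eta}\in[\eta L/2,\,1].
$$

By homogeneity, round $k$ on $f_+$ is gradient descent on $g$, with learning rates summing to at least $1/(2c)$, followed by multiplication by a scalar in $[1-c,1]$. Take $c\le\min\{\varepsilon,1/(2\tau_0)\}$. A client starting from $y$ then ends within $2\varepsilon\|y\|$ of $\Pi(y)$ if it holds $f_+$, and within $2\varepsilon\|y\|$ of $R\Pi(Ry)$ if it holds $f_-$.

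**Step 2 (The signs).** Let $s_i\in\mathbb R^m$ be the vector of signs of client $i$ in a given round, divided by $\sqrt m$. The mutation operator maps $\mathbf 1\otimes e$ to $s_i\otimes e$. Call the round *good* if $|\langle s_i,\mathbf 1\rangle|\le\varepsilon$ for all $i$. In a good round, each $s_i$ is within $2\varepsilon$ of a unit vector $\xi_i\perp\mathbf 1$.

For a fixed client, the signs are independent and uniform across layers. By Hoeffding's inequality, a round is good with probability at least $1-2Ke^{-m\varepsilon^2/2}$. For small enough $c$ and $m\ge c^{-1}\log K$, this is at least $1/\lambda_1$. The signs of different rounds are independent.

**Step 3 (The induction).** Suppose that the first $n$ rounds are good. Put $r_0=1$ and $\hat w^0=y_0$. We construct $\hat w^k=r_k(e_k+\delta_ke_*)$, for $1\le k\le n$, such that

$$
r_k\ge\lambda_1r_{k-1},\qquad \|w^k-\hat w^k\|\le M\varepsilon r_k,\qquad \delta_k^2+\beta^2\Big(\frac{r_{k-1}}{r_k}-\frac1\lambda\Big)^2\le\frac{d_0^2}{\lambda_1^2}. \tag{13}
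$$

Assume that (13) holds up to $k$, where $0\le k<n$. Then $\|\hat w^j\|\le2r_j$ and $\|w^j\|\le3r_j$ for $j\le k$. Every starting point in round $k+1$ therefore has norm at most $3(1+2\alpha)r_k$.

If $k=0$, every client starts at $y_0=Ry_0$. If $k\ge1$, the starting point of client $i$, divided by $r_k$, is within $((1+2\alpha)M+8\alpha)\varepsilon$ of

$$
e_k+\delta_ke_*+\alpha\,\xi_i\otimes(\hat w^k-\hat w^{k-1})/r_k .
$$

This vector and its image under $R$ have the form required in Lemma 4, with $\varrho=r_{k-1}/r_k$ and $\delta=\pm\delta_k$. The hypothesis of that lemma follows from (13) and the choice of $\varepsilon$.

In either case, Step 1 and Lemma 4 show that client $i$ ends within $M\varepsilon r_k$ of

$$
r_k\chi_i(e_{k+1}+\iota_i\lambda e_*),\qquad (1+\lambda^2)(\chi_i-\lambda)^2\le d_0^2,
$$

where $\iota_i=\pm1$ is the type of the client. Let $\bar\chi=\frac1K\sum_i\chi_i$ and $\tilde\chi=\frac1K\sum_i\iota_i\chi_i$. Since $\sum_i\iota_i=0$, Bessel's inequality gives

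$$
(\bar\chi-\lambda)^2+\tilde\chi^2\le d_0^2/(1+\lambda^2).
$$

In particular, $\bar\chi\ge\lambda-d_0\ge\lambda_1$. Set $r_{k+1}=\bar\chi r_k$ and $\delta_{k+1}=\lambda\tilde\chi/\bar\chi$. Averaging over the clients gives the second condition in (13). The third follows from

$$
\delta_{k+1}^2+\beta^2\Big(\frac1{\bar\chi}-\frac1\lambda\Big)^2=\frac{\lambda^2\tilde\chi^2+\beta^2(\bar\chi-\lambda)^2/\lambda^2}{\bar\chi^2}\le\frac{d_0^2}{\lambda_1^2}.
$$

**Step 4 (Growth).** With probability at least $\lambda_1^{-n}$, the first $n$ rounds are good. On this event, (13) gives $\|w^n\|\ge r_n/2\ge\lambda_1^n/2$. Therefore

$$
\mathbb E\|w^n\|^2\ge\lambda_1^n/4\ge\lambda_1^nD^2/16 .
$$

Decreasing $c$ so that $e^c\le\lambda_1$ completes the proof. ∎

### Proof of Proposition 4

Asymmetric piecewise quadratics are a standard source of lower bounds for FedAvg (Glasgow, Yuan, and Ma 2022). Here the asymmetry amplifies the mutation.

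Local steps do not cross $0$. In a given round, a client starting at $y\ge0$ moves by $-py$, and a client starting at $y\le0$ moves by $-p'y$, where

$$
p=1-\prod_t(1-L\eta_t),\qquad p'=1-\prod_t(1-\mu\eta_t).
$$

Let $H$ be the sum of the learning rates in this round, and put $h=\min\{1,LH\}\ge32/\alpha$. Then $p\ge h/2$ and $p'\le\mu H\le h/12$, so $p-3p'\ge8/\alpha$.

The first round gives $-\Delta_1\ge16D/\alpha$ and $|w^1|\le D\le\alpha|\Delta_1|/2$. Suppose that $|w^k|\le\alpha|\Delta_k|/2$. In round $k+1$, half of the clients start at or above $\alpha|\Delta_k|/2$, and the others start in $[-3\alpha|\Delta_k|/2,\,0]$. Hence

$$
-\Delta_{k+1}\ge\frac\alpha4(p-3p')|\Delta_k|\ge2|\Delta_k|,\qquad |w^{k+1}|\le\Big(\frac\alpha4+1\Big)|\Delta_{k+1}|\le\frac\alpha2|\Delta_{k+1}| .
$$

By induction, the first $n$ updates are negative and $|\Delta_n|\ge2^{n+3}D/\alpha$. Thus $w^n\le D-2^{n+3}D/\alpha$. ∎
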